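\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Po}{\mathsf{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Controllable Subspace and Optimal Stabilization Cost of Linearized Mixed Traffic Flow on a Ring Road}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One connected and automated vehicle (CAV) is known to be able to stabilize the linearized flow of any number of heterogeneous human-driven vehicles on a ring road. This does not tell which modes can be controlled, or how large the transient has to be. We address both questions for the linearized, delay-free car-following model with any placement of CAVs. First, we compute all uncontrollable modes with their multiplicities, and obtain a necessary and sufficient condition for controllability up to the conserved road length. Second, for driver parameters in a fixed compact set and unconstrained full-state feedback, we bound the optimal $\mathcal{H}_2$ cost and the least possible peak velocity error from both sides. Up to polynomial factors, the exponents in the two bounds differ by at most a factor of two. Third, for one CAV and $n-1$ drivers whose empirical distribution converges, we find the exponent exactly: the optimal cost is $e^{2\kappa n+o(n)}$ and the least peak is $e^{\kappa n+o(n)}$, where $\kappa$ is given by a Poisson integral. The rate $\kappa$ is positive exactly when the drivers' mean logarithmic gain is positive at some frequency. In that case no controller avoids exponential amplification in this model.
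\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{top}-and-go waves can form on a closed road without any bottleneck, and experiments show that a single automated vehicle can dissipate them~\cite{stern}. This has motivated the use of a few connected and automated vehicles (CAVs) as moving actuators among many human-driven vehicles (HDVs). How far this idea extends to long roads depends on the controllability and stabilizability of the mixed flow.

These properties were first studied for identical drivers by Cui \emph{et al.}~\cite{cui} and by Zheng \emph{et al.}~\cite{zheng}, who computed the controllability rank in that case. Wang \emph{et al.}~\cite{wang} treated heterogeneous drivers. Their main result is that the linearized ring with one CAV has an uncontrollable mode at zero, and is stabilizable for every number of vehicles provided that
\begin{equation}\label{eq:wang}
\alpha_{j1}^2-\alpha_{i2}\alpha_{j1}\alpha_{j3}+\alpha_{i1}\alpha_{j3}^2\neq0
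\end{equation}
for all pairs $i,j$, where the $\alpha$'s are the car-following coefficients. Mousavi \emph{et al.}~\cite{mousavi} later proved stabilizability without \eqref{eq:wang}. Sufficient conditions for controllability on open roads, with one or several CAVs, appear in~\cite{lcc,deep}. All of these results are qualitative: they make no distinction between twenty vehicles and twenty thousand.

Work on the effect of system size falls into three groups. 1) Studies of particular controllers. Hayat \emph{et al.}~\cite{hpt} stabilized a nonlinear ring with a decay rate independent of the number of cars, but with a stabilization domain that depends on it. Limitations of sparse control are discussed in~\cite{cui,giammarino}, and penetration rates for prescribed controller structures are derived in~\cite{hpx,bahavarnia}. 2) Lower bounds for linear controllers with restricted information, obtained from sensitivity integrals~\cite{seiler,middleton}. These concern fully automated strings and leave centralized control open. 3) Gramian-based measures of control energy~\cite{pasqualetti}, whose exponential growth in mixed traffic was observed numerically in~\cite{lcc}. They measure the effort of steering exactly to a target, which stabilization does not require. To our knowledge, the best performance achievable by an arbitrary controller has not been determined for mixed traffic.

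In this paper we sharpen the controllability and stabilizability theorems of~\cite{wang,mousavi}, in the same linearized, delay-free model and for any number of CAVs. We obtain the following results.
\begin{enumerate}
\item We give a closed formula for the uncontrollable modes and their multiplicities (Theorem~\ref{thm:ctrb}). The zero mode is the only one if and only if \eqref{eq:wang} holds whenever HDV $i$ is HDV $j$ or is behind it, with no CAV between them.
\item We make stabilizability quantitative (Theorem~\ref{thm:cost}). For parameters in a fixed compact set and any order of the drivers, two explicit indices bound the optimal $\mathcal{H}_2$ cost and the least peak velocity error from both sides. The lower bounds hold for every input. The upper bounds are achieved by static full-state feedback with unconstrained inputs.
\item For well-mixed drivers we determine the exact exponential growth rate $\kappa$ of these quantities (Theorem~\ref{thm:rate}). With one CAV and identical drivers, the optimal cost is $e^{2\kappa n}$ up to polynomial factors, and $\kappa>0$ exactly when the drivers are string unstable.
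\end{enumerate}

The main tools are borrowed from the theory of the corona problem~\cite{carleson}. The lower bound builds an analytic projection from the closed-loop responses, in the spirit of~\cite{treilwick}. The upper bound combines the classical Wiener--Hopf solution of the $\mathcal{H}_2$ problem~\cite{youla} with the duality and Green's formula argument of Wolff; see~\cite[Ch.~VIII]{garnett}. General corona estimates would at least double the exponent~\cite{treil}. We avoid this loss by using a bound on logarithmic derivatives that holds for car-following chains.

Section~\ref{sec:model} sets up the model and the two problems. Section~\ref{sec:ctrb} treats controllability, and Section~\ref{sec:cost} the cost of stabilization. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open.

\section{System Modeling and Problem Statement}\label{sec:model}

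\subsection{Modeling the Mixed Traffic System}

There are $n\ge2$ vehicles on a single-lane ring, of which $m\ge1$ are CAVs. Vehicle $i$ follows vehicle $i-1$, with indices modulo $n$. Let $\tilde s_i$ and $\tilde v_i$ be the spacing and velocity errors relative to an equilibrium whose spacings add up to the road length. The linearized model of~\cite{wang} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot{\tilde s}_i&=\tilde v_{i-1}-\tilde v_i,\\
\dot{\tilde v}_i&=\begin{cases}
\alpha_{i1}\tilde s_i-\alpha_{i2}\tilde v_i+\alpha_{i3}\tilde v_{i-1},& i\text{ an HDV},\\
u_i,& i\text{ a CAV},
\end{cases}
\end{aligned}
\end{equation}
where $\alpha_{i1},\alpha_{i2},\alpha_{i3}>0$. We write it as $\dot x=Ax+Bu$ with $x\in\RR^{2n}$ and $u\in\RR^m$. The physical states form the hyperplane
\[
\X=\Big\{x:\ \sum\nolimits_i\tilde s_i=0\Big\},
\]
which contains the ranges of $A$ and $B$.

A \emph{platoon} consists of a CAV and all the HDVs behind it up to the next CAV. Within a platoon we label the CAV $0$ and the HDVs $1,\dots,\ell$ from front to rear, where $\ell=0$ is allowed. Let $N$ be the largest value of $\ell+1$ over all platoons, so that $N=n$ when $m=1$. For the HDVs of a platoon, put
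\begin{gather*}
b_j(z)=\alpha_{j3}z+\alpha_{j1},\qquad d_j(z)=z^2+\alpha_{j2}z+\alpha_{j1},\\
G_j=b_j/d_j,\qquad g_0=1,\qquad g_j=G_1\cdots G_j .
\end{gather*}
Thus $g_j$ is the transfer function from the velocity of the CAV to that of its $j$th follower.

We also use position errors $\tilde p_i$, which obey
\begin{equation}\label{eq:lift}
\begin{aligned}
\ddot{\tilde p}_0&=u_0,\\
\ddot{\tilde p}_j&=\alpha_{j1}(\tilde p_{j-1}-\tilde p_j)-\alpha_{j2}\dot{\tilde p}_j+\alpha_{j3}\dot{\tilde p}_{j-1}
\end{aligned}
\end{equation}
in each platoon. Collecting all positions and velocities in $\xi\in\RR^{2n}$ gives a system $\dot\xi=\bar A\xi+\bar Bu$ in which the platoons are decoupled. Define $x=T\xi$ by $\tilde s_i=\tilde p_{i-1}-\tilde p_i$ and $\tilde v_i=\dot{\tilde p}_i$ around the ring. Then
\begin{equation}\label{eq:T}
T\bar A=AT,\quad T\bar B=B,\quad T\RR^{2n}=\X,\quad |T\xi|\le2|\xi|.
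\end{equation}
The kernel of $T$ consists of the common translations of all vehicles. Throughout, $|\cdot|$ is the Euclidean norm.

\subsection{Problem Statement}

Let $\Rc$ be the controllable subspace of $(A,B)$. The \emph{uncontrollable polynomial} is the characteristic polynomial of the map induced by $A$ on $\RR^{2n}/\Rc$. Its roots are the uncontrollable modes.

\begin{problem}
Find the uncontrollable polynomial of \eqref{eq:model}.
\end{problem}

For fixed weights $\gamma_s,\gamma_v,\gamma_u>0$ and $x(0)=x_0\in\X$, let
\[
J(x_0)=\inf_u\int_0^\infty\!\big(\gamma_s^2|\tilde s|^2+\gamma_v^2|\tilde v|^2+\gamma_u^2|u|^2\big)\,dt .
\]
Let $x^{(k)}\in\X$ be the state with $\tilde v_k=1$ and all other entries zero. It results from a unit impulse in the acceleration of vehicle $k$. We study
\begin{align}
J^\star&=\sum\nolimits_{k=1}^nJ(x^{(k)}),\\
\Gamma&=\max_k\ \inf_u\ \sup_{t\ge0}\ \max_i|\tilde v_i(t)|,\quad x(0)=x^{(k)}.
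\end{align}
The infima are over all locally integrable inputs on $[0,\infty)$. In particular, the input may depend on $k$, and $\Gamma\ge1$ carries no penalty on control effort.

We recall a standard fact~\cite{zhou}. If the restriction of $(A,B)$ to $\X$ is stabilizable, then one static feedback $u=-Kx$, the linear quadratic regulator, makes $A-BK$ Hurwitz on $\X$ and attains $J(x_0)$ for every $x_0\in\X$. Consequently, $J^\star$ is the least squared $\mathcal{H}_2$ norm from acceleration disturbances to $(\gamma_s\tilde s,\gamma_v\tilde v,\gamma_uu)$. This is the objective of~\cite{wang} without its communication constraint, and imposing that constraint can only increase it.

\begin{problem}
Determine how $J^\star$ and $\Gamma$ depend on the number, the parameters and the order of the drivers.
\end{problem}

\section{Controllability and Stabilizability}\label{sec:ctrb}

We start from a classical description of single-input systems.

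\begin{lemma}[Least common denominator]\label{lem:lcd}
Let $(F,f)$ be a single-input pair. The characteristic polynomial of $F$ on its controllable subspace is the monic least common denominator of the entries of $(zI-F)^{-1}f$.
\end{lemma}
\begin{IEEEproof}
For a polynomial $a$, the vector $a(z)(zI-F)^{-1}f$ differs from $(zI-F)^{-1}a(F)f$ by a polynomial. It is therefore a polynomial if and only if $a(F)f=0$. The monic $a$ of least degree with this property is the characteristic polynomial of $F$ on the cyclic subspace generated by $f$.
\end{IEEEproof}

For each platoon define $\beta_j=b_1\cdots b_j\,d_{j+1}\cdots d_\ell$ and the monic polynomial
\begin{equation}
\Delta=\gcd(\beta_0,\beta_1,\dots,\beta_\ell).
\end{equation}

\begin{theorem}[Controllability]\label{thm:ctrb}
For any positive parameters and any placement of $m\ge1$ CAVs, the uncontrollable polynomial of \eqref{eq:model} is
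\begin{equation}\label{eq:chi}
z\prod_{\rm platoons}\Delta(z).
\end{equation}
In particular:
\begin{enumerate}
\item $\dim\Rc=2n-1-\sum\deg\Delta$. Every nonzero uncontrollable mode is one of the negative numbers $-\alpha_{j1}/\alpha_{j3}$, and the system is stabilizable on $\X$.
\item $\Rc=\X$ if and only if, in every platoon, \eqref{eq:wang} holds for all $1\le j\le i\le\ell$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Consider one platoon in the form \eqref{eq:lift}. Its characteristic polynomial is $z^2\beta_0$. The transfer functions from $u_0$ to its states are $\beta_j/(z^2\beta_0)$ and $z\beta_j/(z^2\beta_0)$ for $0\le j\le\ell$. Their least common denominator is $z^2\beta_0/\Delta$. By Lemma~\ref{lem:lcd}, the uncontrollable polynomial of the platoon is $\Delta$. Since the platoons are decoupled, that of $(\bar A,\bar B)$ is $\prod\Delta$.

Each $\Delta$ divides $\beta_\ell=b_1\cdots b_\ell$, so its roots are among the numbers $-\alpha_{j1}/\alpha_{j3}$. Hence $\bar A$ is invertible on $\RR^{2n}/\bar\Rc$, where $\bar\Rc$ is the controllable subspace of $(\bar A,\bar B)$. As $\bar A$ annihilates $\ker T$, it follows that $\ker T\subset\bar\Rc$. By \eqref{eq:T}, $\Rc=T\bar\Rc$, and $T$ induces an isomorphism from $\RR^{2n}/\bar\Rc$ onto $\X/\Rc$ that intertwines $\bar A$ and $A$. Finally, $A$ acts as zero on the line $\RR^{2n}/\X$. This proves \eqref{eq:chi} and statement 1).

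For statement 2), suppose that $b_j(\lambda)=d_i(\lambda)=0$ with $j\le i$. Then $\beta_k$ contains the factor $b_j$ when $k\ge j$, and the factor $d_i$ when $k<j$. Thus $\Delta(\lambda)=0$. Conversely, let $\Delta(\lambda)=0$. Since $\beta_\ell(\lambda)=0$, there is a smallest $j$ with $b_j(\lambda)=0$. Then $\beta_{j-1}(\lambda)=0$ forces $d_i(\lambda)=0$ for some $i\ge j$. It remains to note that the left side of \eqref{eq:wang} equals $\alpha_{j3}^2\,d_i(-\alpha_{j1}/\alpha_{j3})$.
\end{IEEEproof}

\begin{remark}
For $m=1$, the stabilizability in statement 1) is the theorem of~\cite{mousavi}, and for identical drivers the dimension agrees with~\cite{zheng}. The formula \eqref{eq:chi} adds the exact modes for heterogeneous drivers. A zero of one driver can hide a pole of that driver or of a follower, but never a pole of a driver ahead. This is why only ordered pairs appear in statement 2).
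\end{remark}

\section{Optimal Cost of Stabilization}\label{sec:cost}

From now on all triples $(\alpha_{i1},\alpha_{i2},\alpha_{i3})$ lie in a fixed compact set $\Omega\subset(0,\infty)^3$. The letters $c,C$ denote positive constants that depend only on $\Omega$ and the weights, and may change from line to line.

\subsection{Two-sided Bounds}

Let $\Cp=\{z:\re z\ge0\}$. For a function $f$ that is bounded and continuous on the imaginary axis, let
\[
\Po[f](z)=\frac1\pi\int_{\RR}\frac{\re z}{|z-\ii\omega|^2}\,f(\ii\omega)\,d\omega
\]
be its Poisson integral, extended by $\Po[f]=f$ on the axis. For each platoon and $z\in\Cp$, put
\[
S_j(z)=\log|g_j(z)|,\qquad M(z)=\max_{0\le j\le\ell}S_j(z).
\]
We attach two nonnegative indices to the platoon:
\begin{align}
\Lambda&=\sup_{z\in\Cp}\big(\Po[M](z)-M(z)\big),\\
V&=\sup_{z\in\Cp}\ \max_{0\le i\le k\le j\le\ell}\big(\min\{S_i(z),S_j(z)\}-S_k(z)\big).
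\end{align}
The index $\Lambda$ measures how far the largest logarithmic gain is from being harmonic. The index $V$ is the depth of the deepest valley in the profile $j\mapsto S_j$. With maxima taken over the platoons, set
\[
\Theta_-=\max\,\max\{\Lambda,V\},\qquad \Theta_+=\max\,(\Lambda+V).
\]
Clearly $\Theta_-\le\Theta_+\le2\Theta_-$.

The following elementary estimates are proved in the Appendix.

\begin{lemma}[Uniform estimates]\label{lem:est}
There is $\rho\ge1$, depending only on $\Omega$, such that the following hold on $\Cp$ in every platoon.
\begin{enumerate}
\item $c(1+|z|)^2\le|d_j|\le C(1+|z|)^2$. The function $G_j$ has no zeros or poles, and both $|G_j|$ and $|G_j'/G_j|$ are at most $C/(1+|z|)$. Moreover, $|G_j|\le1$ for $|z|\ge\rho$.
\item $S_j$ and $M$ are $CN$-Lipschitz, $0\le M\le CN$, and $M=0$ for $|z|\ge\rho$.
\item $\Po[M](z)\le CN/|z|$ for $|z|\ge2\rho$.
\end{enumerate}
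\end{lemma}

\begin{theorem}[Quantitative stabilizability]\label{thm:cost}
For any drivers with parameters in $\Omega$, in any order, and any placement of $m\ge1$ CAVs,
\begin{align}
cN^{-4}e^{\Theta_-}&\le\Gamma\le CN^{5/2}e^{\Theta_+},\label{eq:Gam}\\
cN^{-8}e^{2\Theta_-}&\le J^\star\le CnN^{5}e^{2\Theta_+}.\label{eq:J}
\end{align}
In addition, $J(x_0)\le Cn^2N^5e^{2\Theta_+}|x_0|^2$ for all $x_0\in\X$. The linear quadratic regulator achieves all three upper bounds.
\end{theorem}

In particular, along any sequence of such systems with $n\to\infty$, the cost $J^\star$ is polynomially bounded in $n$ if and only if $\Theta_-=O(\log n)$. The proof of Theorem~\ref{thm:cost} occupies the next two subsections.

\subsection{A Lower Bound for All Inputs}

\begin{proposition}\label{prop:low}
In every platoon, $e^{\max\{\Lambda,V\}}\le CN^4\Gamma$.
\end{proposition}

\begin{IEEEproof}
If $\ell=0$, then $\Lambda=V=0$ and there is nothing to prove. Let $\ell\ge1$, fix $E>\Gamma$, and put $\varepsilon=1/N$.

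\emph{Step 1: a right inverse.} For each HDV $k$ of the platoon, choose an input that keeps all velocity errors at most $E$ in modulus, starting from $x^{(k)}$. The spacing errors then grow at most linearly, so we may take Laplace transforms for $\re z>0$. Eliminating the spacings from \eqref{eq:model} gives
\[
d_j\hat v_j-b_j\hat v_{j-1}=z\,\delta_{jk},\qquad 1\le j\le\ell,
\]
and $|\hat v_j(z)|\le E/\re z$. Put $r^{(k)}=(d_k/z)(\hat v_0,\dots,\hat v_\ell)$. This vector is analytic for $\re z>0$ and satisfies
\begin{gather}
r^{(k)}_j-G_jr^{(k)}_{j-1}=\delta_{jk},\qquad 1\le j\le\ell,\label{eq:rinv}\\
|r^{(k)}_j(z)|\le CN^2E\,(1+|z|),\qquad \re z\ge\varepsilon.\label{eq:rbd}
\end{gather}
For \eqref{eq:rbd} we used $|d_k(z)/z|\le CN(1+|z|)$ when $|z|\ge\varepsilon$. By Lemma~\ref{lem:est}, for all $\zeta\in\Cp$,
\begin{equation}\label{eq:shift}
|S_j(\zeta+\varepsilon)-S_j(\zeta)|\le C,\quad |M(\zeta+\varepsilon)-M(\zeta)|\le C.
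\end{equation}

\emph{Step 2: the index $V$.} The expression in the definition of $V$ is nonpositive if $i=k$ or $|z|\ge\rho$. For $i<k\le j$, dividing \eqref{eq:rinv} by $g_j$ and summing gives
\[
r^{(k)}_j/g_j-r^{(k)}_i/g_i=1/g_k .
\]
Evaluate this at $\zeta+\varepsilon$ with $\zeta\in\Cp$, $|\zeta|\le\rho$. By \eqref{eq:rbd} and \eqref{eq:shift},
\[
e^{\min\{S_i(\zeta),S_j(\zeta)\}-S_k(\zeta)}\le CN^2E .
\]
Hence $e^V\le CN^2E$.

\emph{Step 3: a B\'ezout identity.} Let $\ee_0,\dots,\ee_\ell$ be the standard basis of $\CC^{\ell+1}$, and let $g=(g_0,\dots,g_\ell)$. Define
\[
a^{(j)}=\ee_j-r^{(j)}+G_{j+1}r^{(j+1)},\qquad 0\le j\le\ell,
\]
omitting the second term for $j=0$ and the third for $j=\ell$. By \eqref{eq:rinv}, $a^{(j)}_i=G_ia^{(j)}_{i-1}$ for all $1\le i\le\ell$. Thus $a^{(j)}=\lambda_jg$, where $\lambda_j=a^{(j)}_0$ is analytic for $\re z>0$. The sum $\sum_jg_ja^{(j)}$ telescopes to $g$, and therefore
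\begin{equation}\label{eq:bez}
\sum\nolimits_{j=0}^\ell g_j\lambda_j=1 .
\end{equation}
Also, for $\re z\ge\varepsilon$,
\begin{equation}\label{eq:lam}
|\lambda_j|e^{M}=\max_i|a^{(j)}_i|\le CN^2E\,(1+|z|).
\end{equation}

\emph{Step 4: the index $\Lambda$.} Put $\sigma_j(\zeta)=\lambda_j(\zeta+\varepsilon)/(1+\zeta)$. By \eqref{eq:shift} and \eqref{eq:lam}, $|\sigma_j|\le CN^2Ee^{-M}$ on $\Cp$. The function $\log|\sigma_j|+\Po[M]$ is subharmonic and bounded above in the half-plane, and it is at most $\log(CN^2E)$ on the axis. The Phragm\'en--Lindel\"of principle gives
\[
|\sigma_j(\zeta)|\le CN^2E\,e^{-\Po[M](\zeta)},\qquad\zeta\in\Cp .
\]
Inserting this into \eqref{eq:bez} at $\zeta+\varepsilon$, and using \eqref{eq:shift}, we find
\[
|1+\zeta|^{-1}\le CN^3E\,e^{M(\zeta)-\Po[M](\zeta)} .
\]
Thus $e^{\Po[M]-M}\le CN^4E$ for $|\zeta|\le2\rho N$. For larger $|\zeta|$, Lemma~\ref{lem:est} gives $\Po[M]-M\le C$. Hence $e^\Lambda\le CN^4E$. Letting $E\downarrow\Gamma$ finishes the proof.
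\end{IEEEproof}

\subsection{Controller Synthesis}

We now construct an input for each platoon separately. We write $\|f\|^2=\frac1{2\pi}\int|f(\ii\omega)|^2d\omega$. If $f$ is the Laplace transform of a square-integrable signal, then $\|f\|$ is the $L^2$ norm of that signal, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:eval}
|f(z)|\le\|f\|/\sqrt{2\re z}.
\end{equation}

\begin{proposition}\label{prop:up}
For every initial state $\xi_0$ of a platoon \eqref{eq:lift}, there is an input such that the state $\xi$ of this platoon satisfies
\[
\int_0^\infty(|\xi|^2+u_0^2)\,dt\le CN^5e^{2(\Lambda+V)}|\xi_0|^2 .
\]
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: chain form.} Substitute $u_0=\nu-2\tilde v_0-\tilde p_0$, where $\nu$ is the new input, and put $G_0=(z+1)^{-2}$. Let $y_{-1}$ be the Laplace transform of $\nu$, and $y_j$ that of $\tilde p_j$. Then
\begin{equation}\label{eq:chain}
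y_j-G_jy_{j-1}=f_j,\qquad0\le j\le\ell,
\end{equation}
where $f_0=[(z+2)\tilde p_0(0)+\tilde v_0(0)]/(z+1)^2$ and, for $j\ge1$,
\[
f_j=\big[(z+\alpha_{j2})\tilde p_j(0)+\tilde v_j(0)-\alpha_{j3}\tilde p_{j-1}(0)\big]/d_j .
\]
The vectors $(f_j)_j$ and $(zf_j-\tilde p_j(0))_j$ both have norm at most $C|\xi_0|/(1+|z|)$ on $\Cp$. The transform of $\tilde v_j$ is $zG_jy_{j-1}+zf_j-\tilde p_j(0)$, and $|zG_j|\le C$. It therefore suffices to choose a real, stable, strictly proper rational $y_{-1}$ for which $y=(y_{-1},\dots,y_\ell)$ satisfies
\begin{equation}\label{eq:goal}
\|y\|\le CN^{5/2}e^{\Lambda+V}|\xi_0| .
\end{equation}

Put $h_{-1}=1$ and $h_j=G_0g_j$ for $j\ge0$. Let $h^{[k]}$ be the vector $h=(h_{-1},\dots,h_\ell)$ with the entries of index less than $k$ replaced by zero. The solution of \eqref{eq:chain} is
\[
y=y^{\rm f}+y_{-1}h,\qquad y^{\rm f}=\sum\nolimits_{k=0}^\ell f_k\,h^{[k]}/h_k .
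\]
On $\Cp$ we have
\begin{equation}\label{eq:h}
c\,e^M\le|h|\le\sqrt{N+1}\,e^M,\qquad |h'|\le\frac{CN|h|}{1+|z|}.
\end{equation}
The lower bound uses $h_{-1}=1=e^M$ for $|z|\ge\rho$, and $|G_0|\ge(1+\rho)^{-2}$ for $|z|\le\rho$. The derivative bound follows from $h_j'/h_j=\sum_{i=0}^jG_i'/G_i$.

\emph{Step 2: projection at each point.} With $*$ denoting the conjugate transpose, define on $\Cp$
\[
q=h^*y^{\rm f}/|h|^2,\qquad y^\perp=y^{\rm f}-qh .
\]
Then $|y^\perp|$ is the distance from $y^{\rm f}$ to the line $\CC h$. The distance from $h^{[k]}$ to this line is at most $\min\{|h-h^{[k]}|,|h^{[k]}|\}$, and hence at most
\[
\sqrt{N+1}\,\min\Big\{\max_{i<k}|h_i|,\ \max_{j\ge k}|h_j|\Big\}.
\]
For $|z|\ge\rho$, the second maximum equals $|h_k|$. For $|z|\le\rho$, we have $|h_{-1}|\le C|h_0|$, so the minimum is at most $Ce^V|h_k|$ by the definition of $V$. Summing over $k$ and using $\sum_k|f_k|\le\sqrt N|f|$ yields
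\begin{equation}\label{eq:perp}
|y^\perp(z)|\le\frac{CNe^V|\xi_0|}{1+|z|},\qquad z\in\Cp .
\end{equation}
The function $q$ is smooth but in general not analytic. Since $h$ and $y^{\rm f}$ are analytic, its derivative $\bar\partial q=\partial q/\partial\bar z$ is
\begin{equation}\label{eq:dbar}
\bar\partial q=\frac{(h')^*y^{\rm f}-q\,(h')^*h}{|h|^2}=\frac{(h')^*y^\perp}{|h|^2}.
\end{equation}

\emph{Step 3: choice of the input.} The real, even, rational function $h(-z)^{\rm T}h(z)$ is finite and at least $1$ on the imaginary axis, and tends to $1$ at infinity. It can therefore be factored as $W(z)W(-z)$, where $W$ is real rational and both $W$ and $1/W$ are bounded on $\Cp$. The function $\log|W|$ is bounded and harmonic, with boundary values $\log|h|$. By \eqref{eq:h},
\begin{equation}\label{eq:W}
|W|\le\sqrt{N+1}\,e^{\Po[M]}\le C\sqrt N\,e^\Lambda|h|\quad\text{on }\Cp .
\end{equation}
On the axis, $Wq$ coincides with $h(-z)^{\rm T}y^{\rm f}(z)/W(-z)$. This function is real rational and strictly proper, and it has no imaginary poles. By partial fractions,
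\[
(Wq)(z)=\psi_0(z)+\psi(-z),\qquad z\in\ii\RR,
\]
where $\psi_0$ and $\psi$ are real rational, stable and strictly proper. We choose $y_{-1}=-\psi_0/W$. Then $y=y^\perp+(q+y_{-1})h$ is an orthogonal decomposition at each point, and $|W|=|h|$ on the axis. Hence
\begin{equation}\label{eq:split}
\|y\|^2=\|y^\perp\|^2+\|\psi\|^2 .
\end{equation}

\emph{Step 4: Green's formula.} On the axis, $\psi(-z)=\overline{\psi(z)}$. Moreover, $\int\psi_0\psi\,d\omega=0$ by Cauchy's theorem. Thus
\[
\|\psi\|^2=\frac1{2\pi}\int_\RR(Wq\psi)(\ii\omega)\,d\omega .
\]
The integrand is smooth on $\Cp$ and is $O(|z|^{-2})$ at infinity. Apply the formula $\oint F\,dz=2\ii\iint\bar\partial F\,dA$ on large half-discs. Since $W\psi$ is analytic, we obtain
\[
\|\psi\|^2\le\frac1\pi\iint_{\Cp}|\psi|\,|W|\,|\bar\partial q|\,dA .
\]
By \eqref{eq:h}--\eqref{eq:W},
\[
|W|\,|\bar\partial q|\le\frac{|W|}{|h|}\,\frac{|h'|}{|h|}\,|y^\perp|\le\frac{CN^{5/2}e^{\Lambda+V}|\xi_0|}{(1+|z|)^2}.
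\]
We bound $|\psi|$ by \eqref{eq:eval}. In polar coordinates,
\[
\iint_{\Cp}\!\frac{dA}{(1+|z|)^2\sqrt{\re z}}
=\int_0^\infty\!\!\frac{\sqrt r\,dr}{(1+r)^2}\int_{-\pi/2}^{\pi/2}\!\frac{d\theta}{\sqrt{\cos\theta}},
\]
which is finite. Therefore $\|\psi\|\le CN^{5/2}e^{\Lambda+V}|\xi_0|$. Together with \eqref{eq:perp} and \eqref{eq:split}, this gives \eqref{eq:goal}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:cost}]
The state $x^{(k)}$ equals $T\xi_0$ for a unit vector $\xi_0$. Applying Proposition~\ref{prop:up} to each platoon and using \eqref{eq:T} gives
\[
J(x^{(k)})\le CN^5e^{2\Theta_+}.
\]
Summing over $k$ proves the upper bound in \eqref{eq:J}. A general $x_0\in\X$ has a preimage under $T$ in which one position error is zero. That preimage satisfies $|\xi_0|\le n|x_0|$, and the bound on $J(x_0)$ follows in the same way.

By Theorem~\ref{thm:ctrb}, the linear quadratic regulator exists on $\X$. Along its trajectory from $x^{(k)}$, the state tends to zero, and \eqref{eq:model} gives
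\[
\tilde v_i(t)^2\le2\int_t^\infty|\tilde v_i\dot{\tilde v}_i|\,dt'\le CJ(x^{(k)}).
\]
This proves the upper bound in \eqref{eq:Gam}, and also shows that $\Gamma^2\le CJ^\star$. Both lower bounds now follow from Proposition~\ref{prop:low}.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:perp}, the chain equations can be solved at any one point $z$ at a price of $Ne^V$. The index $\Lambda$ is the further price of a solution that is analytic in $z$, that is, causal. For identical drivers $V=0$, so any exponential growth comes from causality. A rank test applied at one eigenvalue at a time, as in~\cite{wang,mousavi}, gives no information about it.
\end{remark}

\subsection{The Exact Growth Rate}

The two exponents in Theorem~\ref{thm:cost} agree to leading order when the drivers are well mixed. Let $\mu$ be a probability measure on $\Omega$. Write $G_\alpha$ for the transfer function with parameters $\alpha$, and define
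\[
\phi(z)=\int_\Omega\log|G_\alpha(z)|\,d\mu(\alpha),\qquad\phi^+=\max\{\phi,0\}.
\]
The sign of this averaged gain on the imaginary axis is also what governs the stability of large multi-population rings~\cite{hpx}. By Lemma~\ref{lem:est}, $\phi$ is continuous on $\Cp$ and harmonic inside, $\phi\le0$ for $|z|\ge\rho$, and $\phi\to-\infty$ at infinity. Also $\phi(0)=0$. We can therefore define
\begin{equation}\label{eq:kappa}
\kappa=\max_{z\in\Cp:\ \phi(z)=0}\Po[\phi^+](z),\qquad
\bar\kappa=\max_{\omega\in\RR}\phi(\ii\omega).
\end{equation}
We measure the deviation of the actual drivers from $\mu$ by
\[
\eta=\max_{\rm platoons}\ \max_{0\le j\le\ell}\ \max_{z\in\Cp,\,|z|\le\rho}|S_j(z)-j\phi(z)| .
\]

\begin{theorem}[Growth rate]\label{thm:rate}
For any drivers with parameters in $\Omega$, any placement of $m\ge1$ CAVs, and any $\mu$,
\begin{align}
|\log\Gamma-\kappa N|&\le4\eta+C\log(2N),\label{eq:rateG}\\
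|\log J^\star-2\kappa N|&\le8\eta+C\log(2n).\label{eq:rateJ}
\end{align}
If $\bar\kappa=0$, then $\kappa=0$. Otherwise $0<\kappa<\bar\kappa$.
\end{theorem}

\begin{IEEEproof}
Let $F=\Po[\phi^+]-\phi^+$. This function is continuous on $\Cp$, vanishes on the axis and at infinity, and is harmonic in the open half-plane away from $\{\phi=0\}$. By the maximum principle,
\begin{equation}\label{eq:supF}
\sup\nolimits_{\Cp}F=\kappa .
\end{equation}

In a platoon with $\ell$ HDVs we have $|M-\ell\phi^+|\le\eta$ on $\Cp$. For $|z|\le\rho$ this follows from $\max_{0\le j\le\ell}j\phi=\ell\phi^+$, and for $|z|\ge\rho$ both functions vanish. Hence $|\Po[M]-\ell\,\Po[\phi^+]|\le\eta$ as well, and \eqref{eq:supF} gives
\[
|\Lambda-\ell\kappa|\le2\eta .
\]
For $i\le k\le j$ we have $\min\{i\phi,j\phi\}\le k\phi$. Since only $|z|\le\rho$ can contribute to $V$, this gives $V\le2\eta$. Taking maxima over the platoons,
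\[
\kappa(N-1)-2\eta\le\Theta_-\le\Theta_+\le\kappa(N-1)+4\eta .
\]
As $\kappa\le C$, the bounds \eqref{eq:rateG} and \eqref{eq:rateJ} follow from Theorem~\ref{thm:cost}.

If $\bar\kappa=0$, then $\phi^+$ vanishes on the axis, so $\kappa=0$. If $\bar\kappa>0$, then $\kappa\ge F(\rho)=\Po[\phi^+](\rho)>0$. A maximizer in \eqref{eq:kappa} then lies off the axis. At such a point $\Po[\phi^+]<\bar\kappa$, because $\phi^+\le\bar\kappa$ on the axis and has compact support.
\end{IEEEproof}

\begin{corollary}[One CAV]\label{cor:one}
Let $m=1$, and let the HDVs, from front to rear, be the first $n-1$ terms of a sequence in $\Omega$ whose empirical distributions converge weakly to $\mu$. Then
\[
\lim_{n\to\infty}\frac{\log\Gamma}{n}=\kappa,\qquad
\lim_{n\to\infty}\frac{\log J^\star}{n}=2\kappa .
\]
If all drivers have the same parameters $(\alpha_1,\alpha_2,\alpha_3)$, then $\log J^\star=2\kappa n+O(\log n)$, and $\kappa>0$ if and only if $\alpha_2^2-\alpha_3^2<2\alpha_1$.
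\end{corollary}

\begin{IEEEproof}
Weak convergence gives $S_j/j\to\phi$ pointwise. The functions $S_j/j$ have a common Lipschitz constant, so the convergence is uniform on the half-disc $|z|\le\rho$. Hence $\eta=o(n)$, and Theorem~\ref{thm:rate} applies. For identical drivers $\eta=0$, and
\[
|d_j(\ii\omega)|^2-|b_j(\ii\omega)|^2=\omega^4+(\alpha_2^2-\alpha_3^2-2\alpha_1)\,\omega^2 .
\]
Thus $\bar\kappa>0$ exactly under the stated inequality.
\end{IEEEproof}

The hypothesis holds for periodic sequences, and almost surely for independent samples from $\mu$.

\begin{corollary}[Number of CAVs]
Suppose that the drivers are identical and $\kappa>0$. Let $m^\star$ be the least number of CAVs for which some placement gives $\Gamma\le\Gamma_0$. For large $\Gamma_0$ there are integers $N_\pm=\kappa^{-1}\log\Gamma_0+O(\log\log\Gamma_0)$, independent of $n$, such that
\[
n/N_+\le m^\star\le\lceil n/N_-\rceil .
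\]
\end{corollary}

\begin{IEEEproof}
Take $C$ from \eqref{eq:rateG}, where now $\eta=0$. Let $N_\pm$ be the largest integer $N$ with $\kappa N\mp C\log(2N)\le\log\Gamma_0$. For $\Gamma\le\Gamma_0$, it is necessary that $N\le N_+$ and sufficient that $N\le N_-$. Every placement has $N\ge n/m$, and an even placement has $N=\lceil n/m\rceil$.
\end{IEEEproof}

\begin{remark}
In the setting of Corollary~\ref{cor:one} with $\bar\kappa>0$, consider the speed regulator $u_0=-\tilde v_0$, a law of the type used in~\cite{hpt}. An impulse on the first HDV leaves $\tilde v_0=0$ and gives $\hat v_\ell=zg_\ell/b_1$. Let $\omega_*\ne0$ be a frequency at which $\phi(\ii\omega_*)=\bar\kappa$. Evaluating at $z=\ii\omega_*+1/n$ shows that the peak of $\tilde v_\ell$ is at least $e^{\bar\kappa n-o(n)}$. Since $0<\kappa<\bar\kappa$, optimal control improves on this law by an exponential factor, but it cannot remove the exponential growth.
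\end{remark}

\section{Examples}\label{sec:ex}

All examples have one CAV and are evaluated directly from the formulas above.

\subsection{Order and Controllability}

Take two drivers with parameters $(1,3,1)$ and $(2,3,\frac12)$. The first has its zero at $-1$ and poles at the roots of $z^2+3z+1$. The second has its zero at $-4$ and poles at $-1$ and $-2$. If the first drives ahead of the second, then $\Delta=z+1$ and $\dim\Rc=4$. In the opposite order, $\Delta=1$ and $\Rc=\X$. The all-pairs condition of~\cite{wang} fails in both cases.

\subsection{Order and Cost}

Take $r$ drivers of type $\mathsf a=(1,2,1)$ and $r$ of type $\mathsf b=(2,2,1)$. Then
\[
|G_{\mathsf a}(\ii\omega)|^2=\frac1{1+\omega^2},\qquad
|G_{\mathsf b}(\ii\omega)|^2=\frac{4+\omega^2}{4+\omega^4}.
\]
It follows that $|G_{\mathsf a}|\le1$ and $|G_{\mathsf a}G_{\mathsf b}|\le1$ on $\Cp$, whereas $\max|G_{\mathsf b}|^2=(2+\sqrt5)/4>1$.

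If the two types alternate, take $\mu$ uniform on $\{\mathsf a,\mathsf b\}$. Then $\eta\le C$ and $\kappa=0$, so $\Gamma$ and $J^\star$ grow at most polynomially.

If all drivers of type $\mathsf a$ come first, then every $S_j$ is nonpositive, so $\Lambda=0$. We have $V\le r\log\max|G_{\mathsf b}|$, and equality is attained by $(i,k,j)=(0,r,2r)$ at the peak frequency of $G_{\mathsf b}$. Theorem~\ref{thm:cost} is then sharp in the exponent:
\[
\log\Gamma=\frac r2\log\frac{2+\sqrt5}{4}+O(\log r).
\]
The same population can thus have polynomial or exponential optimal cost, depending on its order.

\subsection{The Nominal Optimal Velocity Model}

The nominal driver in the simulations of~\cite{wang} has parameters $(0.3\pi,1.5,0.9)$ at $15$~m/s. Maximizing $|G(\ii\omega)|$ gives $\bar\kappa<0.024$. At $z_0=0.03+0.45\,\ii$ we have $|G(z_0)|<1$, while $\phi(\ii\omega)>0.0168$ for $0.3\le\omega\le0.57$. By \eqref{eq:supF},
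\[
\kappa\ge\Po[\phi^+](z_0)\ge0.0168\,\frac{\arctan5+\arctan4}{\pi}>0.014 .
\]
The exponential factor $e^{\kappa n}$ is thus below $1.7$ for the $20$ vehicles simulated in~\cite{wang}, and above $10^6$ for $1000$ vehicles. These figures leave out the polynomial factors in \eqref{eq:Gam}, which we have not tried to optimize.

\section{Conclusion}\label{sec:concl}

For the linearized ring with heterogeneous drivers and any placement of CAVs, we have computed the uncontrollable modes exactly. For parameters in a compact set, we have also bounded the optimal cost of stabilization from both sides. When the drivers are well mixed, the cost has an explicit exponential rate in the length of the longest platoon. This rate is positive exactly when the drivers are string unstable in the logarithmic mean, so one CAV then stabilizes a long ring only with exponentially large worst-case transients.

Several questions remain. For an arbitrary order of drivers, our two exponents may differ by a factor of up to two. The lower bounds remain valid under limited communication and input saturation, but the upper bounds use the full state and unconstrained inputs, and we have not found the exact rate under those constraints. Reaction delays and nonlinear car-following dynamics are not covered here.

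\appendix[Proof of Lemma~\ref{lem:est}]

The roots of $b_j$ and $d_j$ have negative real parts. As the parameters range over $\Omega$, these roots stay in a compact subset of the open left half-plane. For each such root $\lambda$ and all $z\in\Cp$,
\[
c(1+|z|)\le|z-\lambda|\le C(1+|z|).
\]
Since $\alpha_{j3}$ is bounded, this gives the bounds on $d_j$ and $G_j$, and the existence of $\rho$. The ratio $G_j'/G_j$ is a signed sum of three terms $1/(z-\lambda)$, which completes statement 1).

The gradient of $S_j$ has norm $|g_j'/g_j|\le CN$, and $\Cp$ is convex. Hence $S_j$ and $M$ are $CN$-Lipschitz. We have $S_0=0$ and $S_j\le CN$, so $0\le M\le CN$. For $|z|\ge\rho$, the sequence $S_j(z)$ is nonincreasing in $j$, so $M(z)=0$. This proves statement 2).

Finally, if $|z|\ge2\rho$ and $|\omega|\le\rho$, then $\re z/|z-\ii\omega|^2\le4/|z|$. Integrating against $M(\ii\omega)$ proves statement 3).

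\end{document}
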